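# Neural Collapse in Multi-Binary Classification with Fewer Features than Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural receiver predicts $I$ bits from one $d$-dimensional feature vector. Xu, Zhou, and Li showed that, below an explicit regularization threshold, the global minimizers of the associated layer-peeled model are neural collapse (NC) solutions with $I$ orthogonal classifiers. Their argument requires $d\ge I$. We treat the case $d<I$, where that conclusion fails. For every regularization level below the threshold, we determine the optimal loss reduction within a factor $8/3$ and show that collapsing $d$ bits while ignoring the rest is never optimal. On an interval next to the threshold, whose relative length is independent of all dimensions, we determine the geometry that replaces NC. The classifiers form an almost tight frame. For large $d$, about $\min\{I,\sqrt2\,d\}$ of them have almost equal norms, and all the others are exactly zero, although the data are perfectly balanced. For $d=I-1\ge3$, sufficiently near the threshold, they form an exact regular simplex up to signs.

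**Index Terms:** neural collapse, multi-binary classification, layer-peeled model, tight frame, signal detection.

## I. Introduction

Learning-based signal detection is a multi-binary classification task: a network maps the received signal to a feature in $\mathbb R^d$, from which $I$ linear classifiers recover the transmitted bits. Xu, Zhou, and Li [1] analyzed this task with the features treated as free variables and with $K$ samples for each bit sequence. Their main theorem [1, Theorem II.1] states that if the regularization parameter satisfies

$$0<\lambda<\lambda_c:=\frac1{2I\sqrt{2K2^I}},$$

then every global minimizer is a neural collapse (NC) solution. They use this structure to fix the output layer in federated training.

An NC solution has $I$ orthogonal classifiers of equal norm. The theorem therefore needs the unstated assumption $d\ge I$, without which the lower bound in its proof is not attained. It leaves open what a network should do when it has more bits than features. We address this question with three contributions.

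1) We extend the theorem to every $d$, over the whole range $0<\lambda<\lambda_c$. Global minimizers are NC solutions exactly when $d\ge I$. For $d<I$, the optimal loss reduction is strictly larger than that of $d$ collapsed bits and at most $8/3$ times as large. Equal classifier norms are impossible once $I/d$ is large.

2) For $\lambda/\lambda_c$ in an interval next to $1$ that does not depend on $d$, $I$, or $K$, we describe all global minimizers. The classifiers form an almost tight frame. For large $d$ there is a transition at $I=\sqrt2\,d$. Below it, every classifier is nonzero. Above it, about $\sqrt2\,d$ classifiers survive and the rest vanish exactly. We also obtain the limiting bit error rate.

3) For $3I/4\le d<I$, the minimizers approach equiangular tight frames as $\lambda\uparrow\lambda_c$, whenever such frames exist. For $d=I-1$, the limit is reached exactly on an interval of $\lambda$.

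The results in 2) and 3) concern strong regularization, and we do not compute the lengths of the intervals. For weak regularization we prove only 1).

### A. Related Works

NC was discovered in [2] and explained through models with free features in [3], [4]. The minority collapse of [3] is caused by class imbalance, whereas our vanishing classifiers occur with balanced data. Multi-label NC under the pick-all-label loss was studied in [5] and extended to imbalanced labels in [6]. Small feature dimensions were considered in [7], [8] for single-label softmax classification. Those two works constrain the classifiers to the unit sphere, so none can vanish. For the bitwise loss considered here, the closest result is [1], and we know of no description of the minimizers for $d<I$.

Cover's theorem [9] counts the label sequences that a narrow output layer can realize, and [10] applies it to multi-label networks. This count does not determine the regularized loss or its minimizers. Representing more variables than dimensions is called superposition in [11]. The role of fourth moments in allocating dimensions appears in the quadratic model of [12], and phases of partial and full representation are studied in [13]. Bounds on the logistic likelihood ratio for arbitrary designs are given in [14]. They allow any true parameter and carry a logarithmic factor.

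Lemma A.2 combines two known ideas: leave-one-out counting of tight constraints, as in [15], and random perturbation of an objective, as in [16]. The proof of Theorem II.4 uses the equality case of Welch's argument [17].

### B. Organization

Section II introduces the model and states the results. Section III concludes. The proofs are in Appendices A and B.

## II. Multi-Binary Classification

### A. Problem Description

Each sequence $s\in\{0,1\}^I$ labels $K$ samples, with features $h_s^{(k)}\in\mathbb R^d$. Bit $i$ has classifiers $w_{i,0},w_{i,1}\in\mathbb R^d$. Let $W$ and $H$ collect the classifiers and features, and let $N=K2^I$. The layer-peeled model of [1] is

$$\min_{W,H}\ L(W,H)=\lambda\|W\|^2+\lambda\|H\|^2+\frac1{NI}\sum_{k,i,s}\ln\Big(1+\exp\big\langle w_{i,1-s_i}-w_{i,s_i},h_s^{(k)}\big\rangle\Big).\tag{1}$$

The objective is coercive, so global minimizers exist.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\circ$ for the entrywise product, and $\mathbf I$ for the identity. Projections are orthogonal. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. We put $y_i=2s_i-1$ and let $\mathbb E$ denote the average over the samples, so that $y$ is uniform on $\{\pm1\}^I$. Finally, set

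$$\beta=\lambda/\lambda_c,\qquad \epsilon=1-\beta,\qquad \Delta=I\big(\ln2-\min L\big),$$

$$\psi(m)=\sup_{t\in\mathbb R}\,(mt-\ln\cosh t)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)},\qquad |m|\le1 .$$

Thus $\Delta$ is the optimal loss reduction relative to $W=H=0$, summed over the bits.

### B. NC Solutions

We use the definition of [1], with NC3 in the coordinate form that appears in its proof.

**Definition 1.** A point $(W,H)$ is an *NC solution* if the following hold.

- (NC1) The feature $h_s^{(k)}$ does not depend on $k$.
- (NC2) We have $w_{i,0}=-w_{i,1}$ for all $i$, and the vectors $w_{i,1}$ are orthogonal with equal norms.
- (NC3) We have $h_s^{(k)}=c_0\sum_i y_iw_{i,1}$ for a constant $c_0>0$.

Part 1) of the next theorem is the result of [1], with its dimension assumption made explicit.

**Theorem II.1.** *Let $0<\lambda<\lambda_c$.*

*1) If $d\ge I$, then $\Delta=I\psi(\epsilon)$ and every global minimizer of (1) is an NC solution.*

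*2) If $d<I$, then no global minimizer is an NC solution, although each satisfies NC1 and $w_{i,0}=-w_{i,1}$. Moreover, $\Delta<I\psi(\epsilon)$ and*
$$d\,\psi(\epsilon)<\Delta\le\tfrac83\,d\,\psi(\epsilon).$$

*3) If $d<I$, then every global minimizer satisfies*
$$\max_i\|w_{i,1}\|^2\ge\frac{(\beta\epsilon)^4}{1536\,d}\sum_{i=1}^I\|w_{i,1}\|^2 .$$

*Proof.* See Appendix A. ∎

By part 3), the classifiers cannot have equal norms when $I>1536\,d/(\beta\epsilon)^4$.

### C. Tight-Frame Solutions

Vectors in $\mathbb R^d$ form a *tight frame* if their Gram matrix is a positive multiple of a projection of rank $d$. Define the normalized Gram matrix $G$ and the number $\kappa$ by

$$G_{ij}=\frac{\sqrt{2/N}}{\epsilon}\,\langle w_{i,1},w_{j,1}\rangle,\qquad \kappa=\max\Big\{\frac dI,\frac1{\sqrt2}\Big\}.$$

**Theorem II.2.** *There is an absolute constant $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$, all $d<I$, and every global minimizer of (1).*

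*1) The matrix $G$ has rank $d$, and the projection $P$ onto its range satisfies $\|G-P\|_2\le C\epsilon^2$.*

*2) The matrix $\widehat H$ with columns $\sqrt{2/N}\sum_iy_iw_{i,1}$ satisfies $\|H-\widehat H\|\le C\epsilon^3\|\widehat H\|$.*

*3) The optimal value satisfies*
$$\Delta=\frac{\epsilon^2}2\,d+\frac{\epsilon^4}{12}(3\kappa-2\kappa^3)\,d+O(\epsilon^4+\epsilon^5d).$$

Our main theorem describes each classifier individually. Let $\Phi$ be the standard normal distribution function.

**Theorem II.3.** *For every $\delta>0$ there are $\epsilon_\delta>0$ and $d_\delta$, depending only on $\delta$, with the following property. Let $0<\epsilon\le\epsilon_\delta$ and $d_\delta\le d<I$. For any global minimizer of (1), put $\mathcal A=\{i:w_{i,1}\neq0\}$. Then:*

*1) $|G_{ii}-\kappa|\le\delta$ for all $i\in\mathcal A$, and $|G_{ij}|\le\delta$ for all $i\ne j$.*

*2) $\big||\mathcal A|-\min\{I,\sqrt2\,d\}\big|\le\delta d$. If $I\le(\sqrt2-\delta)d$, then $|\mathcal A|=I$.*

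*3) For each $i\in\mathcal A$, the fraction of samples whose $i$th bit is misclassified is within $\delta$ of $\Phi\big(-\sqrt{\kappa/(1-\kappa)}\big)$.*

An *equiangular tight frame* (ETF) is a tight frame with equal norms whose pairwise inner products have equal absolute values.

**Theorem II.4.** *Fix $d$ and $I$ with $3I/4\le d<I$.*

*1) If an ETF of $I$ vectors in $\mathbb R^d$ exists, then every limit point of the matrices $G$ of global minimizers, as $\lambda\uparrow\lambda_c$, is the Gram matrix of such an ETF.*

*2) If $d=I-1$, there is $\epsilon_1(I)>0$ such that the following holds for $0<\epsilon\le\epsilon_1(I)$. At every global minimizer, the vectors $\pm w_{i,1}$, for a suitable choice of signs, are the vertices of a regular simplex centered at the origin.*

*Proof of Theorems II.2–II.4.* See Appendix B. ∎

### D. Application to Signal Detection

The experiments in [1] have $d\ge I$ and fall under Theorem II.1(1). The other results describe the layer-peeled model of a narrower receiver.

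**Remark II.5.** Take $\delta\le0.08$ in Theorem II.3. At most $1.5d$ classifiers are then nonzero. Adding or deleting bits with zero classifiers does not change the reduced objective (4) below. Hence, for fixed $d\ge d_\delta$ and $\epsilon\le\epsilon_\delta$, the value $\Delta$ is exactly the same for all $I\ge1.5d$. As $\delta\to0$, the optimal receiver detects about $\sqrt2\,d$ bits, each with training error rate close to $\Phi(-\sqrt{1+\sqrt2})\approx0.06$. It outputs probability $1/2$ for every other bit.

## III. Conclusion

Orthogonal NC is optimal for multi-binary classification exactly when there are at least as many features as bits. With fewer features and strong regularization, it is replaced by an almost tight frame on about $\min\{I,\sqrt2\,d\}$ bits. The geometry under weak regularization and the best constant in Theorem II.1(2) are not determined here.

## Appendix A: Proof of Theorem II.1

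### A. Useful Lemmas

The sum in (1) depends on the classifiers only through $w_{i,1}-w_{i,0}$. The penalty therefore forces $w_{i,0}=-w_{i,1}$ at a minimizer, and we assume this from now on.

Let $U\in\mathbb R^{I\times d}$ have rows $w_{i,1}^T/\sqrt{2IN\lambda}$. For each sample put $\tilde h=\sqrt{2IN\lambda}\,h_s^{(k)}$ and $x=U\tilde h$. Since $\ln(1+e^{-2y_ix_i})=\ln2+\ln\cosh x_i-y_ix_i$, we have

$$I(\ln2-L)=\mathbb E\Big[\langle y,x\rangle-\sum_i\ln\cosh x_i-\tfrac12\|\tilde h\|^2\Big]-\tfrac{\beta^2}2\|U\|^2.\tag{2}$$

Using $\mathbb Eyy^T=\mathbf I$ to complete the square gives

$$I(\ln2-L)=\mathbb E\Big[\epsilon\langle y,x\rangle-\sum_i\ln\cosh x_i\Big]-\tfrac12\mathbb E\|\tilde h-\beta U^Ty\|^2.\tag{3}$$

For symmetric $\Gamma\succ-\mathbf I$, define

$$F(\Gamma)=\mathbb E\min_{m\in[-1,1]^I}\Big[\sum_i\psi(m_i)+\tfrac12(y-m)^T\Gamma(y-m)\Big]-\tfrac{\beta^2}2\operatorname{tr}\Gamma.\tag{4}$$

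Scalar functions act on vectors entrywise.

**Lemma A.1.** *The minimizer in (4) is unique and has the form $m=\tanh x$, where $x=\Gamma r$ and $r=y-m$. It is odd in $y$ and smooth in $\Gamma$, and*
$$\nabla F(\Gamma)=\tfrac12\big(\mathbb Err^T-\beta^2\mathbf I\big).$$
*For fixed $U$ and $\Gamma=UU^T$, the maximum of (2) is $F(\Gamma)$, attained only at $\tilde h=U^Tr$.*

*Proof.* We have $\psi''\ge1$, and $\psi'=\operatorname{artanh}$ is unbounded at $\pm1$. So the minimizer is unique and interior, and it solves $\operatorname{artanh}m=\Gamma(y-m)$. Uniqueness gives oddness. The implicit function theorem gives smoothness, and differentiation gives the gradient.

For this $m$ and any $\tilde h$, the definition of $\psi$ bounds the bracket in (2) by
$$\sum_i\psi(m_i)+\langle U^Tr,\tilde h\rangle-\tfrac12\|\tilde h\|^2\le\sum_i\psi(m_i)+\tfrac12r^T\Gamma r .$$
Both bounds are equalities exactly when $\tilde h=U^Tr$. ∎

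Thus every minimizer satisfies NC1, and (1) amounts to maximizing $F$ over $\Gamma\succeq0$ of rank at most $d$. In this notation $G=\beta\Gamma/\epsilon$.

**Lemma A.2.** *Let $V\subset\mathbb R^I$ be a subspace of dimension at most $d$. There is a map $m:\{\pm1\}^I\to[-1,1]^I$ such that $y-m(y)\perp V$ for every $y$, and $\mathbb E\|m\|^2\le8d/3$.*

*Proof.* Let $\eta$ be uniform on $[-1,1]^I$ and independent of $y$. In this proof $\mathbb E$ also averages over $\eta$. For $\gamma>0$, let $x$ minimize
$$\sum_i\ell_i+\tfrac\gamma2\|x\|^2,\qquad \ell_i=\big(y_i(\eta_i-x_i)\big)_+,$$
over $V$. By optimality there is $q\in[0,1]^I$ with $P_V(y\circ q)=\gamma x$, where $P_V$ projects onto $V$. Here $q_i=1$ if $y_i(\eta_i-x_i)>0$ and $q_i=0$ if $y_i(\eta_i-x_i)<0$. Choose the $q$ of least norm. Since $\ell_i=q_iy_i(\eta_i-x_i)$,

$$\sum_iq_iy_i\eta_i=\sum_i\ell_i+\gamma\|x\|^2\ge\sum_i\ell_i.\tag{5}$$

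Fix $i$ and condition on all $y_j,\eta_j$ with $j\ne i$. Let $\tau(u)$ be the $i$th coordinate of the minimizer when $\ell_i$ is replaced by $-ux_i$. The function $\tau$ is nondecreasing, does not depend on $(y_i,\eta_i)$, and satisfies $x_i=\tau(y_iq_i)$. Let $\bar\tau$ be $\tau$ clipped to $[-1,1]$, and put $a=\bar\tau(-1)$ and $b=\bar\tau(1)$. When $y_i=1$, three facts hold.

- Since $x_i\le\tau(1)$, the mean of $\ell_i$ over $\eta_i$ is at least $(1-b)^2/4$.
- If $\tau(0)<\eta_i<\tau(1)$, then $x_i=\eta_i$. Indeed, $x_i<\eta_i$ would give $x_i=\tau(1)$, and $x_i>\eta_i$ would give $x_i=\tau(0)$.
- For $0<u<1$, the inequality $q_i\le u$ implies $\eta_i\le x_i\le\tau(u)$, and $q_i>u$ implies $\eta_i\ge x_i\ge\tau(u)$. So the mean of $q_i\eta_i$ is $\int_0^1\frac14(1-\bar\tau(u)^2)\,du\ge\frac14(1-a^2-b^2)$.

The case $y_i=-1$ is symmetric. Let $\pi_i$ be the conditional probability that $x_i=\eta_i$. Averaging over $y_i$ gives the conditional bounds
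$$\pi_i\ge\frac{b-a}4,\qquad \mathbb E\ell_i\ge\frac14-\frac{b-a}4+\frac{a^2+b^2}8,\qquad \mathbb Eq_iy_i\eta_i\ge\frac{1-a^2-b^2}4 .$$
Hence $2\mathbb E\ell_i+\mathbb Eq_iy_i\eta_i\ge\frac34-2\pi_i$.

Almost surely, no vector of $V$ agrees with $\eta$ in more than $d$ coordinates. Removing the conditioning, summing over $i$, and using (5), we get
$$3\,\mathbb E\sum_iq_iy_i\eta_i\ge\tfrac34I-2d.$$

Put $m_i=y_i(1-2\mathbb E_\eta q_i)$. For a given value of $\mathbb E_\eta q_i$, the quantity $\mathbb E_\eta q_iy_i\eta_i$ is largest when $q_i$ is the indicator of an upper interval of $y_i\eta_i$. It is therefore at most $(1-m_i^2)/4$, which yields $\mathbb E\|m\|^2\le8d/3$.

Finally, comparison with $x=0$ gives $\gamma\|x\|^2\le2I$, so $\|P_V(y-m)\|\le2\sqrt{2\gamma I}$. A limit point of $m$ as $\gamma\to0$ has the required properties. ∎

We also use some standard tools. For a function $f$ on $\{\pm1\}^I$, let $\partial_jf=\frac12(f|_{y_j=1}-f|_{y_j=-1})$. Then $\mathbb E[fy_j]=\mathbb E\partial_jf$. If $f$ is odd, then [18, Theorems 3.1 and 5.3] give

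$$\mathbb Ef^2\le\mathbb E\sum_j(\partial_jf)^2,\qquad \Pr(|f|>t)\le2e^{-t^2/(4\sigma^2)},\quad\text{where }\sigma^2=\max_y\sum_j(\partial_jf)^2.\tag{6}$$

For a vector function $x$, let $X=\partial x$ be the matrix with entries $X_{ij}=\partial_jx_i$. Put $\nu(t)=t-\tanh t$. Then

$$\partial_j\nu(x_i)=X_{ij}\int_0^1\nu'(x_i-2uy_jX_{ij})\,du.\tag{7}$$

Since $0\le\nu'(t)\le\min\{1,t^2\}$ and $|\nu''|\le1$, this implies

$$|\partial_j\nu(x_i)|\le|X_{ij}|,\qquad|\partial_j\nu(x_i)-\nu'(x_i)X_{ij}|\le X_{ij}^2.\tag{8}$$

The *Schur test* bounds $\|A\|_2^2$ by the product of the largest absolute row sum and the largest absolute column sum of $A$.

### B. Proof of Theorem II.1

**Part 1).** Put $\alpha=\operatorname{artanh}\epsilon$. Expression (3) is at most $I\psi(\epsilon)$, with equality exactly when $x=\alpha y$ and $\tilde h=\beta U^Ty$ for all samples. Equivalently, $\tilde h=\beta U^Ty$ and $\beta UU^T=\alpha\mathbf I$. This is possible exactly when $d\ge I$, and it implies NC1–NC3.

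**Part 2).** Let $d<I$. The preceding argument gives $\Delta<I\psi(\epsilon)$. Apply Lemma A.2 to the range of $U$. For $0\le t\le1$, the series of $\psi$ gives $\psi(tm_i)\le\psi(t)m_i^2$. Since $\langle y,x\rangle=\langle m,x\rangle$,

$$\mathbb E\Big[t\langle y,x\rangle-\sum_i\ln\cosh x_i\Big]\le\mathbb E\sum_i\psi(tm_i)\le\tfrac83\,d\,\psi(t).\tag{9}$$

Taking $t=\epsilon$ and using (3) proves the upper bound.

For the lower bound, consider first one feature and two bits. Let $U=\sqrt{\alpha/\beta}\,(1,a)^T$ and $\tilde h=\sqrt{\alpha\beta}\,(y_1+by_2)$. As $(a,b)\to0$, expression (3) equals
$$\psi(\epsilon)+\tfrac\alpha2\Big[2ab-(\beta+\alpha)a^2-\big(\beta+(1-\epsilon^2)\alpha\big)b^2\Big]+o(a^2+b^2).$$
The quadratic form takes a positive value if $\Pi(\epsilon)=(\beta+\alpha)(\beta+(1-\epsilon^2)\alpha)<1$. This holds because $\Pi(0)=1$ and, using $\alpha\ge\epsilon$,
$$\Pi'(\epsilon)=\epsilon^2\Big(\frac1{1+\epsilon}+\alpha\Big)-2\epsilon\alpha(\beta+\alpha)\le\epsilon^2\Big(\frac1{1+\epsilon}-2+\epsilon\Big)<0 .$$
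So one feature achieves more than $\psi(\epsilon)$ on two bits. Use the other $d-1$ features for an NC solution on $d-1$ further bits, and set any remaining classifiers to zero. The contributions to (3) add, so $\Delta>d\psi(\epsilon)$.

When $d<I$, NC2 forces $W=0$, which is not optimal because $\Delta>0$.

**Part 3).** Let $\Gamma=UU^T$ be optimal. By (2), (9) with $t=1$, and $\Delta>0$, we have $\operatorname{tr}\Gamma\le4d/\beta^2$.

Put $\Theta=\Gamma(\mathbf I+\Gamma)^{-1}$, $z=\Theta y$, and $\rho=\max_i\Theta_{ii}\le\min\{1,\max_i\Gamma_{ii}\}$. Then $\sum_j\Theta_{ij}^2\le\rho$ and $\mathbb Ez_i^4\le3\rho^2$. By (8) and the Schur test, every vector $a$ satisfies
$$\|(\partial\nu(z))^Ta\|\le\|a\circ z\circ z\|+\rho\|a\|.$$
So (6) gives $\mathbb E\langle a,\nu(z)\rangle^2\le9\rho^2\|a\|^2$.

Insert $m=\tanh z$ in (4). We have $\psi(m_i)\le z_i^2/2$ and $y-m=(\mathbf I-\Theta)y+\nu(z)$. Since $\Theta^2+\Gamma(\mathbf I-\Theta)^2=\Theta$, the Cauchy–Schwarz inequality gives
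$$\Delta\le\tfrac12\operatorname{tr}(\Theta-\beta^2\Gamma)+8\rho\operatorname{tr}\Gamma\le\tfrac12\epsilon^2d+8\rho\operatorname{tr}\Gamma .$$
The last step uses $t/(1+t)-\beta^2t\le\epsilon^2$ for each nonzero eigenvalue $t$ of $\Gamma$.

By part 2), $\Delta\ge d(\epsilon^2/2+\epsilon^4/12)$, so $\rho\operatorname{tr}\Gamma\ge\epsilon^4d/96$. Dividing by $(\operatorname{tr}\Gamma)^2\le16d^2/\beta^4$ completes the proof. ∎

## Appendix B: Proofs of Theorems II.2–II.4

### A. Useful Lemmas

Let $P$ be a projection of rank $d$ on $\mathbb R^I$. Put $P^\perp=\mathbf I-P$, $p_i=P_{ii}$, $\Lambda=\operatorname{diag}(p_i)$, $P^{\circ3}=P\circ P\circ P$, and
$$Q(P)=3\sum_ip_i^2-2\sum_{i,j}P_{ij}^4,\qquad S=\nabla Q(P)=6\Lambda-8P^{\circ3}.$$
The Schur test gives $\|S\|_2\le14$. We will compare (1) with the maximization of $Q$, with errors small enough to control individual rows.

Take $x$ and $r$ from Lemma A.1, and put $\Theta=\Gamma(\mathbf I+\Gamma)^{-1}$ and $n=\nu(x)$. Then $(\mathbf I+\Gamma)r=y+n$, so

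$$x=\Theta(y+n),\qquad r=(\mathbf I-\Theta)(y+n),\qquad \mathbb Err^T=(\mathbf I-\Theta)(\mathbf I+M)(\mathbf I-\Theta),\tag{10}$$

where $M=M(\Theta)=\mathbb E[yn^T+ny^T+nn^T]$.

We say that a matrix has *size* $\sigma$ if its spectral norm is at most $\sigma$ and, for each $i$, its $i$th row and column have norms at most $\sigma\sqrt{p_i}$. A matrix $A=PAP$ has size $\|A\|_2$. If $A$ and $B$ have sizes $\sigma$ and $\sigma'$, then every matrix with entries bounded by $|A_{ij}B_{ij}|$ has size $\sigma\sigma'$. This follows from the Schur test and the Cauchy–Schwarz inequality.

**Lemma B.1.** *Suppose $0<\epsilon\le1/8$, $\Theta=P\Theta P$, and $\|\Theta-\epsilon P\|_2\le\epsilon^2$. Then*
$$M=\epsilon^3\big(\Lambda P+P\Lambda-\tfrac43P^{\circ3}\big)+R,\tag{11}$$
*where $R$ has size $C\epsilon^4$. Moreover, $\|\mathbb Enn^T\|_2\le C\epsilon^6$, and $\mathbb E(x_i-\epsilon(Py)_i)^2\le C\epsilon^4$ for every $i$.*

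*Proof.* By (10), $X=\partial x$ satisfies $X=\Theta(\mathbf I+\partial n)$. The first bound in (8) gives $\|Xe_j\|\le2\epsilon\sqrt{p_j}+2\epsilon\|Xe_j\|$. Hence
$$\|(\partial n)e_j\|\le\|Xe_j\|\le4\epsilon\sqrt{p_j}.$$
The matrix $X\circ X$ has column sums at most $16\epsilon^2$ and row sums at most $\|X\|_2^2$. The second bound in (8) therefore gives $\|\partial n\|_2\le(1+4\epsilon)\|X\|_2\le2\|X\|_2$. Thus $\|X\|_2\le2\epsilon(1+2\|X\|_2)$, so $\|X\|_2\le4\epsilon$ and $\|\partial n\|_2\le8\epsilon$.

Put $Z=\epsilon P$ and $z=Zy$. For every $y$, these bounds show that $X-Z=(\Theta-Z)+\Theta\,\partial n$ has size $17\epsilon^2$, and hence that $X$ has size $4\epsilon$. By (6), each moment of
$$\xi_i=1+|x_i|/\epsilon+|x_i-z_i|/\epsilon^2$$
is bounded by an absolute constant. This proves the last assertion.

We have $\nu'(t)=t^2+O(t^4)$ and $\nu''(t)=2t+O(|t|^3)$ on $\mathbb R$. So (7) gives
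$$\partial_jn_i=\nu'(x_i)X_{ij}+b_{ij}X_{ij}^2,\qquad b_{ij}=-2y_jx_i+\tfrac43X_{ij}+O(\epsilon^3\xi_i^3).$$
Compare this with
$$Y_{ij}=z_i^2Z_{ij}+b^0_{ij}Z_{ij}^2,\qquad b_{ij}^0=-2y_jz_i+\tfrac43Z_{ij}.$$
The difference is
$$\partial_jn_i-Y_{ij}=(\nu'(x_i)-z_i^2)X_{ij}+z_i^2(X-Z)_{ij}+(b_{ij}-b_{ij}^0)X_{ij}^2+b_{ij}^0(X-Z)_{ij}(X+Z)_{ij}.$$
The four scalar coefficients are bounded by $C\xi_i^4$ times $\epsilon^3$, $\epsilon^2$, $\epsilon^2$, and $\epsilon$, respectively. With $\Xi=\operatorname{diag}(\xi_i^4)$, we obtain $\partial n-Y=\Xi T$, where $T$ has size $C\epsilon^4$ for every $y$. In the same way $Y$, and hence $\partial n$, is $\Xi$ times a matrix of size $C\epsilon^3$.

For each fixed vector $a$ we have $\mathbb E\|\Xi a\|^2\le C\|a\|^2$. It follows that $\mathbb E[\Xi T]$ has size $C\epsilon^4$. Also,
$$\mathbb Eny^T=\mathbb E\partial n=\epsilon^3\big(\Lambda P-\tfrac23P^{\circ3}\big)+\mathbb E[\Xi T].$$
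Finally, (6) gives $\mathbb E\langle a,n\rangle^2\le C\epsilon^6\|a\|^2$ and $\mathbb En_i^2\le C\epsilon^6p_i$. So $\mathbb Enn^T$ has size $C\epsilon^6$, and (11) follows. ∎

**Lemma B.2.** *There is an absolute constant $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*1) For each $P$, the function $F$ has a unique maximizer $\Gamma_P$ among the matrices $\Gamma=P\Gamma P\succeq0$. The corresponding $\Theta$ satisfies $\|\Theta-\epsilon P\|_2\le C\epsilon^3$.*

*2) Put $F_*(P)=F(\Gamma_P)$. For any two projections of rank $d$,*
$$\Big|F_*(P)-F_*(P')-\frac{\epsilon^4}{12}\big(Q(P)-Q(P')\big)\Big|\le C\epsilon^5\operatorname{rank}(P-P').\tag{12}$$

*3) If $P$ maximizes $F_*$, then*
$$\|SP-PS\|_2\le C\epsilon,\qquad|(P^\perp SP)_{ii}|\le C\epsilon\,p_i\quad\text{for all }i.\tag{13}$$

*Proof.* 1) Consider the compact convex set of symmetric matrices $\Theta=P\Theta P$ with $\|\Theta-\epsilon P\|_2\le\epsilon^2$. On it, define the continuous map
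$$\Theta\mapsto P-\beta\big(P+PM(\Theta)P\big)^{-1/2},$$
where the inverse square root is taken on the range of $P$. Lemma B.1 gives $\|M\|_2\le C\epsilon^3$, so the image lies within $C\epsilon^3$ of $\epsilon P$. For small $\epsilon$, Brouwer's theorem gives a fixed point. Let $\Gamma_P=\Theta(\mathbf I-\Theta)^{-1}$ at this point. By (10), $P\,\mathbb E[rr^T]P=\beta^2P$.

Let $\Gamma'=P\Gamma'P\succeq0$. Inserting in (4) the vector $m$ that is optimal for $\Gamma_P$ gives
$$F(\Gamma')\le\mathbb E\sum_i\psi(m_i)=F(\Gamma_P).$$
If equality holds, then $m$ is also optimal for $\Gamma'$, so $\Gamma'r=\Gamma_Pr$ for all $y$. Multiplying by $r^TP$ and averaging gives $\Gamma'=\Gamma_P$.

2) Let $B=P^\perp BP$, and conjugate $P$ by $e^{t(B-B^T)}$. At $t=0$ we have $\dot P=B+B^T$ and $\dot Q=2\langle S,B\rangle$. The value $F_*$ along this path is a maximum of a smooth function over the fixed compact set $\{\Gamma=P\Gamma P:0\preceq\Gamma\preceq\mathbf I\}$, with a unique maximizer. Danskin's envelope theorem, Lemma A.1, and (10) give
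$$\dot F_*=\langle\nabla F,B\Gamma_P+\Gamma_PB^T\rangle=\langle P^\perp M\Theta,B\rangle.\tag{14}$$
By (11),
$$P^\perp MP=\tfrac{\epsilon^3}6P^\perp SP+P^\perp RP.\tag{15}$$
Hence $|\dot F_*-\epsilon^4\dot Q/12|\le C\epsilon^5\|B\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

Rotating through the principal angles joins $P$ to $P'$ in unit time by a path of this form. Along it, $\|B\|_*$ is the sum of those angles, which is at most $\frac\pi2\operatorname{rank}(P-P')$. This proves (12).

3) At a maximizer, (14) vanishes for every $B$. Since $\Theta$ is invertible on the range of $P$, we get $P^\perp MP=0$. So (15) gives $P^\perp SP=-6\epsilon^{-3}P^\perp RP$, and the first bound follows. For the second, put $v=Pe_i$, so that $\|v\|^2=p_i$. Then
$$|(P^\perp RP)_{ii}|\le|e_i^TRv|+|v^TRv|\le C\epsilon^4p_i .\qquad∎$$

To analyze $Q$, let $f(p)=3p^2-2p^4$ and $\mu=f'(\kappa)$. Define
$$\omega(p)=f(\kappa)+\mu(p-\kappa)-f(p)=(p-\kappa)^2\,(2p^2+4\kappa p+6\kappa^2-3),\tag{16}$$
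$$D(P)=\sum_i\omega(p_i)+2\sum_{i\ne j}P_{ij}^4 .$$
On $[0,1]$ we have $p(p-\kappa)^2\le\omega(p)\le9(p-\kappa)^2$.

**Lemma B.3.** *Every projection of rank $d$ satisfies $Q(P)=(3\kappa-2\kappa^3)d-D(P)$. Moreover, $0\le\min_PD(P)\le20$.*

*Proof.* Either $I\kappa=d$, or $\kappa=1/\sqrt2$ and $f(\kappa)=\mu\kappa$. In both cases, $\sum_ip_i=d$ gives $\sum_i[f(\kappa)+\mu(p_i-\kappa)]=df(\kappa)/\kappa$. This proves the identity.

Let $J=\lfloor d/\kappa\rfloor$, so that $d\le J\le I$ and $|d/J-\kappa|\le1/J$. If $J<I$, then $\kappa=1/\sqrt2$ and $\omega(0)=0$. Take a uniformly random projection of rank $d$ on the first $J$ coordinates. For $i\le J$, the entry $p_i$ has mean $d/J$ and variance at most $1/J$. Given $p_i$, the rest of row $i$ is uniform on a sphere of radius at most $1/2$ in $\mathbb R^{J-1}$. So each off-diagonal entry has fourth moment at most $1/J^2$. The mean of $D$ is thus at most $9(1+1)+2=20$. ∎

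### B. Proof of Theorem II.2

Let $\Gamma$ come from a global minimizer, and let $P$ be a projection of rank $d$ whose range contains that of $\Gamma$. By Lemma B.2(1), $\Gamma=\Gamma_P$ and $P$ maximizes $F_*$. The bound on $\Theta$ gives $\|\Gamma-(\epsilon/\beta)P\|_2\le C\epsilon^3$, which proves part 1).

By Lemma A.1 and (10),
$$\tilde h-\beta U^Ty=U^T\big[(\epsilon P-\Theta)y+(\mathbf I-\Theta)n\big].$$
By Lemma B.1, its mean squared norm is at most $C\epsilon^6\|U\|^2$. Since $\mathbb E\|\beta U^Ty\|^2=\beta^2\|U\|^2$, undoing the scaling proves part 2).

A coordinate projection $P_0$ has $Q(P_0)=d$ and, by (3), $F_*(P_0)=d\psi(\epsilon)$. So (12) gives, for every projection $P'$ of rank $d$,
$$F_*(P')=d\psi(\epsilon)+\frac{\epsilon^4}{12}\big(Q(P')-d\big)+O(\epsilon^5d).\tag{17}$$
Maximizing over $P'$ and using Lemma B.3 proves part 3). ∎

### C. Proof of Theorem II.3

It suffices to prove the assertions with errors $o(1)$ along an arbitrary sequence of global minimizers with $\epsilon\to0$, $d\to\infty$, and $I>d$. By Theorem II.2(1), we may replace $G$ by $P$, and $\mathcal A=\{i:p_i>0\}$. By (12) and Lemma B.3,
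$$D(P)\le D(P')+C\epsilon\operatorname{rank}(P-P')\tag{18}$$
for all projections $P'$ of rank $d$. In particular, $D(P)\le20+C\epsilon d=o(d)$.

Regard $D$ as a polynomial on symmetric matrices. Expanding it gives
$$D(P+A)-D(P)\le\langle\mu\mathbf I-S,A\rangle+16\sum_{j,k}\big(P_{jk}^2A_{jk}^2+A_{jk}^4\big).\tag{19}$$
If $A=ga^T+ag^T$ with $\|g\|=1$ and $\|a\|\le3$, then the last sum is $O(\|g\|_\infty^2)$.

**Step 1: A test vector.** There is a unit vector $g$ with
$$\|g\|_\infty+\|Pg\|_\infty+|g^TPg-\kappa|+\|(S-\mu\mathbf I)g\|=o(1).\tag{20}$$
To find it, take $g_j=\pm\sqrt{p_j/d}$ with independent uniform signs, and let $\mathbb E_g$ average over these signs. Then $\|g\|_\infty\le d^{-1/2}$ and
$$\mathbb E_g\sum_k(Pg)_k^4\le3\sum_k\frac{p_k^2}{d^2}\le\frac3d.$$
The variable $g^TPg$ has mean $\sum_jp_j^2/d=\kappa+O(\sqrt{D(P)/d})$ and variance at most $2/d$. Finally,
$$\mathbb E_g\|(S-\mu\mathbf I)g\|^2=\frac1d\sum_jp_j\Big[(f'(p_j)-\mu)^2+64\sum_{k\ne j}P_{jk}^6\Big]\le\frac{C\,D(P)}d .$$
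Markov's inequality gives (20).

**Step 2: Exchanging a coordinate with the test vector.** Fix $i$. Set $g_i=0$ and renormalize $g$. This preserves (20) uniformly in $i$. With $c=e_i-g$, the reflection $\mathbf I-cc^T$ exchanges $e_i$ and $g$. It sends $e_j$ to $e_j+g_jc$ for $j\ne i$. Let $P'$ be the conjugate of $P$ by this reflection, so that $\operatorname{rank}(P-P')\le2$.

By (20), $P'_{ii}=\kappa+o(1)$ and $\max_{j\ne i}|P'_{ij}|=o(1)$. Since $\sum_j(P'_{ij})^2\le1$, row and column $i$ contribute $o(1)$ to $D(P')$.

Outside this row and column, $P'-P$ equals $A=ga^T+ag^T$. Here $a$ is $Pc+\frac12(c^TPc)g$ with its $i$th entry set to zero. The matrix $A$ vanishes on row and column $i$. By (19) and (20), the contribution of the remaining entries therefore increases by at most $o(1)$. Now (18) gives
$$\omega(p_i)+4\sum_{j\ne i}P_{ij}^4=o(1)\quad\text{uniformly in }i.\tag{21}$$

Thus all off-diagonal entries are $o(1)$. Suppose that, along a subsequence, there are indices $i$ with $|p_i-\kappa|$ bounded away from zero. Then (16) and (21) force
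$$p_i\to0,\qquad\kappa\to1/\sqrt2,\qquad\mu\to\sqrt2.\tag{22}$$

**Step 3: Small rows vanish exactly.** Suppose that (22) holds with $p_i>0$ along a subsequence. Let $v=Pe_i/\sqrt{p_i}$, a unit vector in the range of $P$. Since $(SP)_{ii}=6p_i^2-8\sum_jP_{ij}^4$, the second bound in (13) gives
$$v^TSv=\frac{(PSP)_{ii}}{p_i}\le6p_i+C\epsilon=o(1).$$

Let $u=P^\perp g/\|P^\perp g\|$. The squared denominator tends to $1-1/\sqrt2$. So (20) and the first bound in (13) give $\|u\|_\infty=o(1)$ and $\|(S-\mu\mathbf I)u\|=o(1)$.

Obtain $P'$ from $P$ by replacing the direction $v$ with $v\cos\theta+u\sin\theta$. Then
$$P'-P=-\sin^2\theta\,vv^T+ua^T+au^T,\qquad a=\sin\theta\cos\theta\,v+\tfrac12\sin^2\theta\,u .$$
By (19),
$$D(P')-D(P)\le-\sqrt2\,\sin^2\theta+C\sin^4\theta+o(1).$$
For a small fixed $\theta>0$, the right side tends to a negative constant. This contradicts (18), because $\operatorname{rank}(P-P')\le2$.

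Hence $p_i=\kappa+o(1)$ uniformly over $i\in\mathcal A$, which proves part 1). Since $\sum_ip_i=d$, we get
$$|\mathcal A|=(1+o(1))\,d/\kappa=\min\{I,\sqrt2\,d\}+o(d).$$
If $I\le(\sqrt2-\delta)d$, then (22) is impossible, so eventually no $p_i$ is zero. This proves part 2).

**Step 4: The error rate.** Bit $i$ is misclassified when $y_ix_i\le0$. By Lemma B.1, $y_ix_i/\epsilon$ differs by $O(\epsilon)$ in root mean square from
$$p_i+\sum_{j\ne i}P_{ij}\,y_iy_j .$$
The signs $y_iy_j$, $j\ne i$, are independent. Their coefficients are uniformly $o(1)$, and the squares of these coefficients sum to $p_i(1-p_i)$. Pass to a subsequence on which $\kappa\to\kappa_\infty$. For $i\in\mathcal A$, the central limit theorem gives the limit law $\mathcal N(\kappa_\infty,\kappa_\infty(1-\kappa_\infty))$. This law has no atom at zero, even when $\kappa_\infty=1$, and part 3) follows. ∎

### D. Proof of Theorem II.4

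**Part 1).** Here $\kappa=d/I\ge3/4$ and $I\ge4$. Put $b(p)=p^2(1-p)^2$. Since $\sum_{j\ne i}P_{ij}^2=p_i(1-p_i)$, we have
$$\sum_{j\ne i}P_{ij}^4\ge\frac{b(p_i)}{I-1},$$
with equality exactly when these entries have equal absolute values. As $b''\ge-1$ and $\sum_i(p_i-\kappa)=0$, we also have $\sum_ib(p_i)\ge Ib(\kappa)-\frac12\sum_i(p_i-\kappa)^2$. Using (16) and $6\kappa^2-3-\frac1{I-1}\ge\frac1{24}$, we obtain
$$D(P)\ge\frac{2I\,b(\kappa)}{I-1}+\frac1{24}\sum_i(p_i-\kappa)^2.\tag{23}$$

The value $2Ib(\kappa)/(I-1)$ is attained exactly by the projections that are Gram matrices of ETFs. If one exists, these are precisely the minimizers of $D$. Part 1) now follows from (18) and Theorem II.2(1).

**Part 2).** Let $d=I-1$ and write $P=\mathbf I-vv^T$ with $\|v\|=1$. The function $F$ is invariant under conjugation by signed permutations, so we may assume $v\ge0$. The vector $v_0=I^{-1/2}(1,\dots,1)^T$ gives the regular simplex, which is an ETF. Moreover,
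$$\sum_i(p_i-\kappa)^2=\sum_i\big(v_i^2-1/I\big)^2\ge\|v-v_0\|^2/I .$$
By (23), $Q$ has a nondegenerate maximum at $v_0$ on the unit sphere. By (18), the optimal $v$ tends to $v_0$ as $\epsilon\to0$.

For fixed $I$, the function $M(\Theta)$ is smooth and vanishes to third order at $\Theta=0$. Apply the implicit function theorem to the fixed-point equation in Lemma B.2, using a smooth local basis of the range of $P$. It shows that $\Gamma_P$, and hence $F_*(P)$, extends smoothly in $(\epsilon,v)$ to a neighborhood of $(0,v_0)$. By (17) and Taylor's theorem,
$$12\,\epsilon^{-4}\big(F_*(P)-d\psi(\epsilon)\big)\longrightarrow Q(P)-d$$
near $v_0$, together with the first two derivatives in $v$.

For small $\epsilon$, therefore, $F_*$ has at most one critical point in a fixed small spherical cap centered at $v_0$. The optimal $v$ and all its coordinate permutations are critical points in this cap. They must coincide, so $v=v_0$.

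By uniqueness, $\Gamma_P$ is then invariant under all permutations. It is nonzero, positive semidefinite, and annihilates $v_0$. So it is a positive multiple of $\mathbf I-v_0v_0^T$, the Gram matrix of a centered regular simplex. ∎
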